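\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf A Variance Proof of Convergence for Replica Exchange on Disconnected Implicit Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Markov chain Monte Carlo methods move locally and can remain trapped in one component of an implicit manifold. Wang and Han address this by exchanging states with a relaxed chain in the ambient space. Their main theorem states that the joint chain is reversible, irreducible, and convergent from every admissible state. We give an elementary convergence proof which follows the variance of the density through one sweep of the algorithm. It uses no general convergence theorem and no irreducibility of the constrained sampler. The theorem itself needs correction: two examples satisfying its hypotheses show that reversibility and convergence from every state can fail. Under those hypotheses we prove convergence from every initial density. Under further conditions that Wang and Han use in their proof or state in their text, we recover irreducibility, uniqueness, and convergence from every state.
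\end{abstract}

\section{Introduction}\label{sec1}

Many target distributions in molecular simulation and Bayesian inference live on the zero set of a constraint map. Constrained Hamiltonian Monte Carlo (CHMC) samples them by moving along that set, and so cannot be relied on when the set has several components. \citet{WH} proposed running a cold CHMC chain beside a hot Hamiltonian Monte Carlo (HMC) chain for which the constraint is only a penalty. At regular intervals, the two chains attempt to exchange their base points on the manifold.

The main result of that paper, Theorem~4.4, makes three assertions about the joint chain: (i) it is reversible, (ii) it is irreducible, and (iii) it converges in total variation, from every admissible state, to a unique stationary distribution. The argument passes through irreducibility and aperiodicity, and leaves the last step to the general theory of Markov chains.

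In this work, we prove convergence directly. The variance of the density of the joint state never increases, so the amount lost in one step tends to zero. If the hot update loses little variance, the density is nearly a function of the cold state alone. If the exchange also loses little, that function is nearly constant. Each observation takes one inequality. Irreducibility is then a consequence, and the components of the manifold never enter the argument.

The theorem cannot be proved exactly as printed. Our results compare with it as follows.
\begin{enumerate}
\item[(i)] Reversibility is false (Section~\ref{C1}). Stationarity of the target, which it was used to obtain, is true.
\item[(ii)] Irreducibility holds from almost every state under the printed hypotheses. It holds from every state, and the stationary distribution is unique, if the hot update between two exchanges is never purely singular. This condition is weaker than the positivity that the original proof takes as the meaning of irreducibility. We have not determined whether it can be omitted.
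\item[(iii)] Convergence from every admissible state is false (Section~\ref{C2}). It holds from every initial density under the printed hypotheses, and from almost every state under the condition in (ii). It holds from every state if, in addition, the admissible domain is bounded and HMC alone converges from every point. Wang and Han state compactness of the domain and convergence of HMC in their Section~4.3, but not in the theorem.
\end{enumerate}

Section~\ref{sec2} describes earlier work, and Section~\ref{sec3} fixes the setting. Section~\ref{sec4} contains the proofs and Section~\ref{sec5} the two counterexamples. Section~\ref{sec6} closes with limitations.

\section{Related Work}\label{sec2}

The sampler and its exchange map are due to \citet{WH}, building on CHMC \citep{BSU,LRS}. Detailed balance for a Metropolis step with an involutive proposal is standard \citep{Tierney}. \citet{DMS} give conditions under which HMC is irreducible and convergent.

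Proving convergence from the vanishing decrements of a monotone quantity goes back to the entropy arguments of \citet{Renyi} and \citet{Fritz}. The expression of a loss of variance as a Dirichlet form is familiar from \citet{Fill}, and \citet{ALPW} use it for bounded functions without a spectral gap. Short proofs of general convergence theorems were given by \citet{AG} and \citet{Forre}. The latter is the closest to our approach. It treats bounded densities first and singular mass afterwards, as we do, and it covers ordinary parallel tempering. Its criterion requires showing that the law of the joint chain asymptotically dominates the target. We avoid that step by applying the variance argument to the hot update and the exchange separately.

Our use of Sard's theorem adapts the rank condition of \citet[Chapter~7]{MT}. For fixed initial states we follow \citet{RR}, who wait until every coordinate has been randomized. Their examples of escape along a null set are the model for Section~\ref{C2}.

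\section{Background}\label{sec3}

Let $\xi:\R^n\to\R^m$ and $V:\R^n\to\R$ be smooth, with $\nabla\xi$ of rank $m$ on $\M=\{\xi=0\}$. Let $\sigma$ be the surface measure on $\M$. Fix $\varepsilon>0$ and put $U=V+\|\xi\|^2/\varepsilon$. The cold, hot and joint targets are the probability measures
\[
\mu(dq)\propto e^{-V(q)}\sigma(dq),\qquad \pi(dx)\propto e^{-U(x)}dx,\qquad \Pi=\mu\otimes\pi .
\]
We write $\|\nu-\nu'\|_{\TV}=\sup_C|\nu(C)-\nu'(C)|$. A set is \emph{accessible} from a state if the chain started there visits it with positive probability at some positive time. A kernel is \emph{irreducible} if every set of positive target measure is accessible from every state.

\subsection{Hamiltonian Monte Carlo}

Let $A$ be the CHMC kernel on $\M$ and $B$ the HMC kernel on $\R^n$. From $x$, the kernel $B$ draws $p\sim\mathcal N(0,I_n)$ and takes $L$ leapfrog steps of size $h$ for $H(x,p)=U(x)+\|p\|^2/2$. It accepts the endpoint with probability $\min\{1,e^{-\Delta H}\}$. Thus the proposal is smooth in $(x,p)$, and the acceptance probability is continuous and positive. We need only the following part of Assumption~4.1 of \citet{WH}.

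\begin{assumption}[Samplers]\label{ass}
The kernels satisfy:
\begin{enumerate}
\item[(i)] $A$ is reversible with respect to $\mu$;
\item[(ii)] $B$ is reversible with respect to $\pi$ and irreducible.
\end{enumerate}
\end{assumption}

\subsection{The Joint Chain}

Put $\Psi(r,v)=r+\nabla\xi(r)v$ for $(r,v)\in\M\times\R^m$, and let $J$ be the absolute Jacobian determinant of $\Psi$. Given $x$, a deterministic solver either fails or returns one solution of $x=\Psi(r,v)$. A solution with $J=0$ counts as a failure. The returned pairs form a Borel set $N$ on which $\Psi$ is injective. As in the analysis of \citet{WH}, the solver is treated as exact, and it returns the tubular coordinates near $\M$. Hence $N$ contains a neighborhood of $\M\times\{0\}$.

The admissible domain, where the involution check succeeds, and the exchange map are
\[
\D=\bigl\{(q,\Psi(r,v)):(q,v)\in N,\ (r,v)\in N\bigr\},\qquad S(q,\Psi(r,v))=(r,\Psi(q,v)).
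\]
We use $(q,r,v)$ as coordinates on $\D$. By a change of variables, the density of $\Pi$ with respect to $\sigma(dq)\sigma(dr)dv$ is proportional there to
\[
w(q,r,v)=e^{-V(q)-U(\Psi(r,v))}J(r,v).
\]
The chain rule gives the Jacobian $J(q,v)/J(r,v)$ for $S$, so the Metropolis acceptance probability is
\[
\alpha=\min\{1,\,w(r,q,v)/w(q,r,v)\}.
\]
Outside $\D$, set $\alpha=0$ and $Sz=z$. The exchange kernel is $R(z,\cdot)=\alpha(z)\delta_{Sz}+(1-\alpha(z))\delta_z$. A \emph{sweep} consists of $K\ge1$ steps of each chain followed by an attempted exchange. Its kernel is
\[
P=QR,\qquad Q=A^K\otimes B^K .
\]

\subsection{Challenges}

The chain can leave $\D$, so we work on all of $\M\times\R^n$. Three further points prevent us from following the original proof. First, a product of reversible kernels need not be reversible. Second, that proof uses irreducibility of $A$ on all of $\M$, although it is assumed only within components. Third, irreducibility and aperiodicity give convergence only from almost every state \citep{RR}.

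\section{Method}\label{sec4}

We record one property of the hot chain and the basic properties of the exchange, and then prove convergence.

\subsection{The Relaxed Chain}

The next proposition rules out periodic behavior of HMC. It is immediate if $\pi\ll B^K(x,\cdot)$ for all $x$, which is how \citet{WH} use irreducibility. We prove it for the usual definition. Recall Sard's theorem: the critical values of a $C^\infty$ map into $\R^n$ form a Lebesgue null set.

\begin{proposition}[Powers of the hot kernel]\label{prop:hot}
Let Assumption~\ref{ass} hold. For $x,y\in\R^n$ and $d\ge1$, there are $k\ge1$ and an open set $O\ni y$ such that $\pi|_O\ll B^{kd}(x,\cdot)$. In particular, $B^d$ is irreducible.
\end{proposition}

\begin{proof}
Let $T_j(x,\mathbf p)$ be the position after $j$ accepted proposals with momenta $\mathbf p\in\R^{nj}$. For each $x$, the derivative $\partial_{\mathbf p}T_j(x,\mathbf p)$ has rank $n$ for some $j$ and $\mathbf p$. Otherwise Sard's theorem would confine the chain started at $x$ to a null set. Since acceptance probabilities are positive, the implicit function theorem gives open sets $O_x\ni x$ and $O'\neq\emptyset$ with $\pi|_{O'}\ll B^j(x',\cdot)$ for all $x'\in O_x$. If $C\subset O_x$ and $\pi(C)>0$, reversibility gives
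\[
\int_{O'}B^j(x'',C)\,\pi(dx'')=\int_C B^j(x',O')\,\pi(dx')>0 .
\]
Hence $\pi|_{O_x}\ll B^{2j}(x',\cdot)$ for all $x'\in O_x$, and by iteration the same holds for $B^{2jd}$. Now join $x$ to $y$ by finitely many such open sets, each meeting the next, and pass through them in turn. The last assertion follows because countably many of the sets $O$ cover $\R^n$.
\end{proof}

\subsection{Replica Exchange}

Write $\alpha\Pi$ for the measure $\alpha(z)\Pi(dz)$.

\begin{proposition}[Exchange]\label{prop:ex}
The exchange has the following properties.
\begin{enumerate}
\item[(i)] $S$ preserves $\alpha\Pi$, so $R$ is reversible with respect to $\Pi$.
\item[(ii)] The $(q,r)$-marginal of $\alpha\Pi$ has a positive density with respect to $\mu\otimes\mu$.
\item[(iii)] $\alpha$ is positive and continuous on a neighborhood of $\M\times\M$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $\D$, the density of $\alpha\Pi$ is proportional to $\min\{w(q,r,v),w(r,q,v)\}$. This expression and its domain are symmetric in $q$ and $r$, which gives (i). For each pair $(q,r)$ it is defined and positive for all small $v$, which gives (ii). Part (iii) holds because $\Psi$ is a diffeomorphism from the interior of $N$ onto an open set.
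\end{proof}

\subsection{Convergence Properties}

We use the following fact twice. If $\rho'\ll\rho$ are finite measures and the functions $F_k$ are uniformly bounded, then
\begin{equation}\label{eq:ac}
\int F_k^2\,d\rho\to0\quad\Longrightarrow\quad\int F_k^2\,d\rho'\to0 .
\end{equation}
Indeed, convergence in measure passes from $\rho$ to $\rho'$, and bounded convergence applies.

\begin{theorem}[Convergence]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] $\Pi$ is stationary for $P=QR$, and the time reversal of $P$ is $RQ$.
\item[(ii)] Every set $C$ with $\Pi(C)>0$ is accessible from $\Pi$-almost every state.
\item[(iii)] $\|\nu P^k-\Pi\|_{\TV}\to0$ for every initial distribution $\nu\ll\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ and $B$ act on $L^2(\Pi)$, each in its own variable, and let $\|\cdot\|$ be the norm of this space. They are commuting self-adjoint contractions. So $Q=A^KB^K$ is a self-adjoint contraction, as is $R$, and (i) follows.

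We next prove (iii). Bounded densities are dense among all densities in $L^1(\Pi)$, and $P$ contracts total variation. We may therefore assume that $\nu$ has a bounded density $f_0$. The densities of $\nu P^kQ$ and $\nu P^{k+1}$ are $g_k=Qf_k$ and $f_{k+1}=Rg_k$. They obey the same bound as $f_0$, and
\[
\|f_k\|^2\ \ge\ \|Bf_k\|^2\ \ge\ \|g_k\|^2\ \ge\ \|f_{k+1}\|^2 .
\]
Since $\|f_k\|^2$ converges, all three gaps tend to zero. Write $\bar f(q)=\int f(q,x)\,\pi(dx)$.

\emph{The hot update.} Let $G=\sum_{j\ge1}2^{-j}B^{2j}$. Since $1-t^{2j}\le j(1-t^2)$ on $[-1,1]$, we have $I-G\le2(I-B^2)$. Thus
\begin{equation}\label{eq:hot}
\begin{split}
\int\bigl(f_k(q,x)-f_k(q,y)\bigr)^2\,\Pi(dq,dx)\,G(x,dy)&=2\langle f_k,(I-G)f_k\rangle\\
&\le4\bigl(\|f_k\|^2-\|Bf_k\|^2\bigr)\to0 .
\end{split}
\end{equation}
By Proposition~\ref{prop:hot}, $\pi\ll G(x,\cdot)$ for every $x$. So \eqref{eq:ac} lets us replace $G(x,dy)$ by $\pi(dy)$, which gives $\|f_k-\bar f_k\|\to0$. As $g_k-\bar g_k=Q(f_k-\bar f_k)$, also $\|g_k-\bar g_k\|\to0$.

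\emph{The exchange.} Under $R(z,\cdot)$, the function $g_k$ has mean $f_{k+1}(z)$, and its variance has $\Pi$-average $\|g_k\|^2-\|f_{k+1}\|^2$. Keeping only the accepted move in this variance gives
\begin{equation}\label{eq:swap}
\int\bigl(g_k(Sz)-f_{k+1}(z)\bigr)^2\,\alpha(z)\,\Pi(dz)\le\|g_k\|^2-\|f_{k+1}\|^2\to0 .
\end{equation}
The measure $\alpha\Pi$ is $S$-invariant and at most $\Pi$. By the previous step, the integral therefore still tends to zero when $g_k$ and $f_{k+1}$ are replaced by $\bar g_k$ and $\bar f_{k+1}$. The cold coordinates of $Sz$ and $z$ are $r$ and $q$, so Proposition~\ref{prop:ex}(ii) and \eqref{eq:ac} yield
\[
\iint\bigl(\bar g_k(r)-\bar f_{k+1}(q)\bigr)^2\,\mu(dr)\,\mu(dq)\to0 .
\]
Since $\int\bar g_k\,d\mu=1$, Jensen's inequality in $r$ gives $\|1-\bar f_{k+1}\|\to0$. Hence $\|f_k-1\|\to0$, which proves (iii).

Finally, suppose that the states from which $C$ is inaccessible had positive measure. Conditioning $\Pi$ on them would give $\nu\ll\Pi$ with $\nu P^k(C)=0$ for all $k\ge1$, contrary to (iii). This proves (ii).
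\end{proof}

To start from a point, it remains only to see that the chain acquires a density. Section~\ref{C2} shows that Assumption~\ref{ass} does not make this certain.

\begin{theorem}[Fixed initial state]\label{thm:point}
Let Assumption~\ref{ass} hold, and suppose that $B^K(x,\cdot)$ has a nonzero absolutely continuous part for every $x$.
\begin{enumerate}
\item[(i)] $P$ is irreducible, and $\Pi$ is its only stationary distribution.
\item[(ii)] $\|P^k(z,\cdot)-\Pi\|_{\TV}\to0$ for $\Pi$-almost every $z$.
\item[(iii)] If $\D$ is bounded and $\|B^k(x,\cdot)-\pi\|_{\TV}\to0$ for every $x$, then the convergence in (ii) holds for every $z\in\M\times\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each pattern of acceptances and rejections, the outcome of $K$ HMC steps is a smooth function of the starting point $x$ and the momenta. Call a sweep \emph{regular} if, for the pattern and momenta drawn, the derivative in the momenta has rank $n$. On this event the outcome has an absolutely continuous law. Off it, the outcome lies in a null set by Sard's theorem. The probability $b(x)$ of a regular sweep is thus positive by hypothesis. The rank condition is open, and the joint density of pattern and momenta is continuous in $x$. So $b$ is lower semicontinuous by Fatou's lemma.

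Let $c(z)$ be the probability that some exchange is accepted, starting from $z=(q,x)$. Until this happens, the chain moves by $Q$ alone. Hence
\begin{equation}\label{eq:c}
c(z)\ge\iint\alpha(q',x')\,A^{kK}(q,dq')\,B^{kK}(x,dx')\qquad\text{for all }k\ge1 .
\end{equation}
Proposition~\ref{prop:hot} with $y\in\M$ and $d=K$, together with Proposition~\ref{prop:ex}(iii), shows that $c(z)>0$.

Consider three events in succession: a sweep $i$ is regular; the next accepted exchange occurs at the end of some sweep $j\ge i$; and sweep $j+1$ is regular. Fix $i,j$ and restrict the law of the chain to these events. The first makes the hot marginal absolutely continuous, and HMC steps keep it so. The second makes the cold marginal absolutely continuous with respect to $\mu$, because $\Psi(C\times\R^m)$ is null whenever $\sigma(C)=0$. CHMC steps preserve this property. The third gives the hot state a conditional density given the cold state. The joint law is then absolutely continuous with respect to $\Pi$, and remains so because $Q$ and $R$ preserve $\Pi$.

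Let $Z_k$ be the state after $k$ sweeps, let $\tau$ be the first sweep that completes such a succession, and put $u(z)=\mathbb P_z(\tau=\infty)$. Since $b$ and $c$ are positive, $u<1$ everywhere. Apply Theorem~\ref{thm:main}(iii) to the law of $Z_l$ on $\{\tau\le l\}$ and let $l\to\infty$. This gives
\begin{equation}\label{eq:u}
\liminf_k P^k(z,C)\ge(1-u(z))\,\Pi(C),\qquad \limsup_k\|P^k(z,\cdot)-\Pi\|_{\TV}\le u(z).
\end{equation}

The first bound proves irreducibility. Let $\nu$ be stationary, with absolutely continuous part $\nu_a$ and singular part $\nu_s$. Since $\nu_aP\ll\Pi$ and $\nu_aP\le\nu$, we have $\nu_aP\le\nu_a$, with equality because the masses agree. Both parts are therefore stationary. Irreducibility forces $\nu_s=0$, and Theorem~\ref{thm:main}(iii) gives $\nu=\Pi$. This proves (i).

For the other parts, we show that $u$ vanishes in \eqref{eq:u}. The Markov property gives
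\begin{equation}\label{eq:markov}
u(z)\le\mathbb E_z\bigl[\mathbf 1_{\{\tau>k\}}\,u(Z_k)\bigr].
\end{equation}
Put $s=\int u\,d\Pi<1$. By \eqref{eq:markov} and Theorem~\ref{thm:main}(iii), $\int u\,d\nu\le s$ for every distribution $\nu\ll\Pi$, so $u\le s$ almost everywhere. Integrating \eqref{eq:markov} against $\Pi$ and letting $k\to\infty$ gives $s\le s^2$. Thus $s=0$, proving (ii).

In (iii), the closed set $\M$ is compact because $\M\times\M\subset\D$. So $\alpha\ge a>0$ on $\M\times O$ for some open $O\supset\M$, and letting $k\to\infty$ in \eqref{eq:c} gives $c\ge c_0:=a\pi(O)>0$. An accepted exchange leaves the chain in the bounded set $\D$, where $b\ge b_0>0$ by lower semicontinuity. Waiting for an accepted exchange and then for the three events above gives $u\le1-(b_0c_0)^2$ everywhere. Now \eqref{eq:markov} implies $u(z)\le u(z)\sup u$, so $u\equiv0$.
\end{proof}

Both conditions on $B$ in Theorem~\ref{thm:point} hold when $L=1$, since the proposal then has a positive density \citep[Theorem~C]{Forre}. They also hold for any $L$ when $\nabla U$ is globally Lipschitz and $h$ is small enough \citep[Theorem~1]{DMS}.

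\section{Case Studies}\label{sec5}

We give two examples that satisfy Assumptions~3.1, 3.2 and 4.1 of \citet{WH} and contradict parts (i) and (iii) of their Theorem~4.4. In both, $n=m=K=1$, $\varepsilon=h=1$, and
\[
\xi(x)=\frac{x^2-1}{x^2+1},\qquad \M=\{-1,1\},\qquad \Psi(r,v)=r(1+v).
\]
The kernel $A$ is the identity, which is reversible and irreducible on each component. We use the nearest-point projection with the cutoff $|v|\le1/2$. With $I=[1/2,3/2]$, the domain $\D=\M\times(I\cup-I)$ is compact, and on it $J=1$ and $S(q,x)=(\operatorname{sgn}x,\,q|x|)$.

\subsection{Failure of Reversibility}\label{C1}

Take $V(x)=x^2$ and $L=1$. Then $\pi\ll B(x,\cdot)$ for every $x$, and $\alpha=1$ on $\D$ by symmetry. Consider the subsets $C=\{1\}\times I$ and $C'=\{1\}\times(-I)$ of $\D$. From $C'$, the hot chain enters $I$ with positive probability, and the exchange then changes nothing. From $C$, a hot move into $-I$ is always followed by an exchange that makes the cold state $-1$. Therefore
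\[
\int_{C}P(z,C')\,\Pi(dz)=0<\int_{C'}P(z,C)\,\Pi(dz).
\]

\subsection{Failure of Convergence from an Admissible State}\label{C2}

Take $L=3$ and write $W(y)=2y-U'(y)$. From $(x,p)$, the leapfrog positions and the final momentum are
\begin{equation}\label{eq:leap}
y_1=\tfrac12W(x)+p,\quad y_2=W(y_1)-x,\quad y_3=W(y_2)-y_1,\quad p'=\tfrac12W(y_3)-y_2 .
\end{equation}
Choose a smooth $U$ with $U(y)>|y|$ such that, for every integer $k\ge1$,
\begin{gather*}
U(-k)=k+1,\qquad W(-k)=2\cdot10^k,\qquad W(-k-\tfrac12)=W(5\cdot10^k)=0,\\
W(10^k+t)=10^{k+1}-k+16^{-k}t\qquad\text{for }2^{-k}\le|t|\le2^k,\\
W(10^{k+1}+t)=10^k-k-1+16^kt\qquad\text{for }|t|\le8^{-k}.
\end{gather*}
These conditions concern a locally finite family of disjoint points and compact intervals. Near each one, they are met by a polynomial of degree at most two that exceeds $|y|$, since the additive constant is free except at the points $-k$. A partition of unity joins these polynomials to $y^2+1$. The potential $V=U-\xi^2$ is then smooth and at least $|y|-1$.

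For every $x$, we have $y_3=W(-x)-y_1$ whenever $y_1$ is a zero of $W$. These zeros are unbounded in both directions, so $p\mapsto y_3$ is onto $\R$. A smooth map of $\R$ takes null sets to null sets. Hence $\pi\ll B(x,\cdot)$, and $B$ is irreducible in a single step.

Now let $x=-k$ and $2^{-k}\le|p|\le2^k$. Then \eqref{eq:leap} gives
\[
y_1=10^k+p,\qquad y_2=10^{k+1}+16^{-k}p,\qquad y_3=-k-1,\qquad p'=-16^{-k}p .
\]
So $\Delta H\le1$, and the proposal is accepted with probability at least $1/e$. The remaining momenta have probability $\delta_k\le2^{-k}+4^{-k}\le3/4$.

The exchange leaves each state $z_k=(-1,-k)$ unchanged. A sweep therefore takes $z_k$ to $z_{k+1}$ with probability at least $1/(4e)$, and takes it outside $\{z_k,z_{k+1}\}$ with probability at most $\delta_k$. The first move away from $z_k$ thus goes to $z_{k+1}$ with probability at least $(1+4e\delta_k)^{-1}$. The set $\{z_1,z_2,\dots\}$ is $\Pi$-null, so for the admissible state $z_1=(-1,-1)$,
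\[
\|P^l(z_1,\cdot)-\Pi\|_{\TV}\ge\prod_{k\ge1}(1+4e\delta_k)^{-1}>0\qquad\text{for all }l .
\]
In particular, convergence of HMC cannot be removed from the hypotheses of Theorem~\ref{thm:point}(iii).

\section{Discussion}\label{sec6}

The convergence of the sampler of \citet{WH} rests on the two inequalities \eqref{eq:hot} and \eqref{eq:swap}. They require no uniform tubular radius, no explicit formula for the Jacobian, and no bound on the number of components. The cold kernel may even be the identity. The failure of reversibility does no harm to convergence, and for even $K$ it disappears if the same run is observed halfway between exchanges. The kernel is then $Q'RQ'$ with $Q'=A^{K/2}\otimes B^{K/2}$, which is self-adjoint.

The argument has three limitations. It gives no rate, because \eqref{eq:ac} is qualitative. It concerns the exact acceptance probability and does not cover the Gram approximation of the Jacobian. Finally, it leaves open whether Theorem~\ref{thm:point} holds for an irreducible HMC kernel whose $K$-step law is purely singular from some point.

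\end{document}
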